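\documentclass[pagesize]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\A}{{\mathcal A}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\uH}{\underline H}
\newcommand{\uK}{\underline K}

\begin{document}
\title{Synchronous Indices and the Solution of Optimal Stopping Problems of Sum and Product Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christensen and Irle solved stopping problems of sum and product type whose components have non-increasing drifts. We replace this sufficient condition by a necessary and sufficient one. Suppose that each summand has a right-continuous index of Gittins type with respect to a common clock of finite mean. Then adding the indices gives an optimal rule for every cost rate if and only if their running infima add. Two sharp inequalities relate the loss of this rule to the defect in additivity. The same criterion holds for products of independent positive factors with multiplicative indices on a finite horizon. As applications, we solve a non-monotone problem explicitly and determine all L\'evy processes for which one half-space rule solves the optimal investment problem from every starting point. A separate finite recursion solves the sum version of the burglar's problem.
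\end{abstract}

\section{Introduction}
A stopping problem which is assembled from $m$ solvable problems is usually far harder than its parts, because a single stopping time has to serve all of them. \citet{CI20} found a class of exceptions. If the rewards $X^1,\dots,X^m$ have non-increasing drifts $Y^1,\dots,Y^m$, then $\sum_iX^i$ gives a monotone case problem in the sense of \citet{CRS}, and the myopic rule
\[\inf\Big\{t:\sum_{i=1}^mY^i_t\le0\Big\}\]
is optimal under standard conditions at infinity. The same holds for products of independent factors with non-increasing growth rates; see their Propositions 3.1, 3.2, 3.4 and 3.5, and \citet{BF} for an earlier special case. The hypothesis is unchanged if a constant is subtracted from the drift. So these results solve a whole family of problems, one for each cost rate $c$, by comparing a sum of individual quantities with $c$.

In this paper we determine exactly when such a solution is possible. For a single problem which is not monotone, the quantity to compare with $c$ is an index. This goes back to \citet{Gittins}, \citet{Whittle} and \citet{Weber}. The corresponding representation of rewards by running extrema is developed in \citet{BEK}, \citet{BaFo}, \citet{EKM} and \citet{CST}, and \citet{CI19} reduce one-sided problems to the monotone case by means of ladder times. These works concern one reward process, whereas our question is how indices behave under sums and products. A different aggregation question, the preservation of a single sign change under sums, is answered in \citet{QS}. Applied to drifts, that criterion stays within the monotone case.

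Assume that the summands have right-continuous indices $H^1,\dots,H^m$ with respect to a common clock of finite mean. In discrete time, with positive weights and under an integrability condition, they always have. Our main result, Theorem \ref{thm:sum}, says that the rule $\inf\{t:\sum_iH^i_t\le c\}$ is optimal for every $c$ if and only if, almost everywhere,
\[\inf_{s\le t}\sum_{i=1}^mH^i_s=\sum_{i=1}^m\inf_{s\le t}H^i_s .\]
We call such indices synchronous. Non-increasing drifts are their own indices and are obviously synchronous. The theorem also covers indices which are not synchronous: the mean difference of the two sides bounds the loss at each $c$ from above and the integrated loss from below, with sharp constants.

One application is the optimal investment problem. For geometric Brownian motions, \citet{OS} showed that a certain simplex belongs to the stopping set, and \citet{HO} proposed the corresponding half-space rule as the solution. \citet{CI11} and \citet{NR} showed that it fails except in degenerate cases, while \citet{CI20} showed that it is correct for negative subordinators. We settle the question for all L\'evy processes, with no moment assumption. One half-space rule is optimal from every starting point if and only if the coordinates are all non-increasing, or all non-decreasing, or all non-negative multiples of one real L\'evy process.

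Section \ref{sec:index} introduces indices in discrete and continuous time and proves a lower bound for the loss of threshold rules. Section \ref{sec:multi} contains the results for sums and products. There we also show that, for independent Markovian components with discounting, non-increasing drifts are necessary apart from two degenerate cases. We then go beyond this case for monotone components with individual defaults, using a finite recursion. Section \ref{sec:ex} treats a non-monotone closing-down problem, the sum version of the burglar's problem, which is left unsolved in \citet{CI20}, and the investment problem.

\section{Stopping Problems and Their Indices}\label{sec:index}
\subsection{The setting in discrete and continuous time}\label{subsec:setting}
Time runs through $\N_0$ or $[0,\infty)$. In continuous time the filtration $(\A_t)$ satisfies the usual conditions. In discrete time, assumptions of right-continuity are void. A \emph{clock} is a process
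\[V_n=\sum_{k<n}B_k\quad\mbox{with adapted weights }B_k\ge0\]
in discrete time, and a continuous non-decreasing adapted process $V$ with $V_0=0$ in continuous time. Integrals $\int_\sigma^\tau f_t\,dV_t$ extend over $[\sigma,\tau)$, so in discrete time they mean $\sum_{\sigma\le k<\tau}f_kB_k$. We assume
\[w=EV_\infty\in(0,\infty)\quad\mbox{and write}\quad\mu(f)=E\int_0^\infty f_t\,dV_t .\]
Thus $\mu$ is a measure of mass $w$. Discounting is an example, and a finite horizon is obtained by freezing the clock and the reward.

Let $X$ be an adapted right-continuous reward process with an integrable terminal value $X_\infty$. For a cost rate $c\in\R$ we maximize $E(X_\tau-cV_\tau)$ over all stopping times $\tau\le\infty$. We subtract the pay-off for never stopping and put
\[G(\tau,c)=E(X_\tau-X_\infty)+cE(V_\infty-V_\tau),\qquad U(c)=\sup_\tau G(\tau,c).\]
We say that $X$ has \emph{drift} $Y$ if
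\begin{equation}\label{eq:doob}
X_t=X_0+M_t+\int_0^tY_s\,dV_s,\quad t\le\infty,
\end{equation}
where $X_0$ is integrable, $M$ is a uniformly integrable martingale, and $Y$ is progressively measurable and $\mu$-integrable.

For a real right-continuous adapted process $K$ write
\[\uK_{s,t}=\inf_{s\le u\le t}K_u,\qquad \uK_t=\uK_{0,t}.\]
The threshold time $\tau_c=\inf\{t:K_t\le c\}$ satisfies $K_{\tau_c}\le c$ when it is finite. Hence
\begin{equation}\label{eq:threshold}
\uK_t\ge c\ \mbox{ for }t<\tau_c,\qquad \uK_t=\uK_{\tau_c,t}\le c\ \mbox{ for }t\ge\tau_c .
\end{equation}

\subsection{The loss of a threshold rule}
We use the following mild condition. There is a $\mu$-integrable $F$ such that
\begin{equation}\label{eq:F}\tag{F}
EX_\tau\le EX_\infty-E\int_\tau^\infty F_t\,dV_t\quad\mbox{for all }\tau,\mbox{ with equality for }\tau=0.
\end{equation}
Under \eqref{eq:doob} it holds with $F=Y$. The next result is a quantitative form of the integration over the cost parameter used by \citet{Whittle}.

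\begin{proposition}\label{prop:loss}
Assume \eqref{eq:F}. Let $K$ be any real right-continuous adapted process, and let $R(c)=U(c)-G(\tau_c,c)$ be the loss of its threshold time. If $\int_\R R(c)\,dc<\infty$, then $\uK$ is $\mu$-integrable and
\[\big(\mu(\uK)-E(X_\infty-X_0)\big)^2\le2w\int_\R R(c)\,dc .\]
\end{proposition}
\begin{proof}
The function $R$ is Lebesgue measurable because $\tau_c$ is monotone in $c$. Put $\Delta=E(X_\infty-X_0)=\mu(F)$. The choices $\tau=\infty$ and $\tau=0$, together with \eqref{eq:F}, give
\[\max\{0,wc-\Delta\}\le U(c)\le\mu((c-F)^+).\]
So the convex function $U$ is finite, and
\begin{equation}\label{eq:tails}
\lim_{c\to-\infty}U(c)=0,\qquad\lim_{c\to\infty}\big(U(c)-wc+\Delta\big)=0 .
\end{equation}
Let $g(c)=E(V_\infty-V_{\tau_c})$. By \eqref{eq:threshold}, $\mu(\uK<c)\le g(c)\le\mu(\uK\le c)$, hence $\int_{-\infty}^bg(c)\,dc=\mu((b-\uK)^+)$. For $h\ne0$ we have $G(\tau_c,c)=G(\tau_c,c-h)+hg(c)$, and therefore
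\[R(c)\ge U(c)-U(c-h)-hg(c).\]
Integrate over $[a,b]$ and let $a\to-\infty$. The first limit in \eqref{eq:tails} yields
\[\int_\R R(c)\,dc\ge\int_{b-h}^bU(c)\,dc-h\,\mu((b-\uK)^+),\]
with an oriented integral if $h<0$. The choice $h=-1$ shows that $\mu((b-\uK)^+)$ is finite, so it equals $wb-\mu(b\wedge\uK)$. By the second limit in \eqref{eq:tails}, the integral on the right is $h(wb-\Delta)-wh^2/2+o(1)$ as $b\to\infty$. Thus
\[\int_\R R(c)\,dc\ge h\big(\mu(\uK)-\Delta\big)-\frac{wh^2}2 .\]
Now $h=1$ gives $\mu(\uK)<\infty$, and maximizing over $h$ proves the claim.
\end{proof}

\subsection{The index}
A real right-continuous adapted process $H$ is an \emph{index} of $X$ if $\uH$ is $\mu$-integrable and
\begin{equation}\label{eq:I}\tag{I}
EX_\tau=EX_\infty-E\int_\tau^\infty\uH_{\tau,t}\,dV_t\quad\mbox{for all stopping times }\tau .
\end{equation}
Since $\uH_{\tau,t}\ge\uH_t$, the right side is well defined in $[-\infty,\infty)$, and \eqref{eq:F} holds with $F=\uH$. This is a representation of the type studied by \citet{BEK}. The following facts are essentially known. They show that having an index is the same as having solved the individual problem for all cost rates.

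\begin{proposition}\label{prop:index}
Let $X$ have drift $Y$.
\begin{enumerate}[(i)]
\item A real right-continuous adapted process $H$ is an index if and only if, for every $c$ and every stopping time $\sigma$, the time $\inf\{t\ge\sigma:H_t\le c\}$ maximizes $G(\tau,c)$ among all $\tau\ge\sigma$.
\item If $Y$ is non-increasing and right-continuous, then it is an index. Conversely, a non-increasing index equals $Y$ $\mu$-a.e.
\item In discrete time with all $B_k>0$, an index is given by
\[H_n=\operatorname*{ess\,sup}_{\tau>n}\frac{E(\sum_{n\le k<\tau}Y_kB_k\,|\,\A_n)}{E(\sum_{n\le k<\tau}B_k\,|\,\A_n)} .\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For an index and $\tau\ge\sigma$,
\[G(\tau,c)=E\int_\tau^\infty(c-\uH_{\tau,t})\,dV_t\le E\int_\sigma^\infty(c-\uH_{\sigma,t})^+dV_t,\]
with equality for the stated time, as in \eqref{eq:threshold}. Conversely, apply Proposition \ref{prop:loss} with $R=0$ to the problem shifted by $\sigma$. This gives \eqref{eq:I} at $\sigma$, and for $\sigma=0$ the integrability of $\uH$. If the shifted clock has mass zero, \eqref{eq:I} at $\sigma$ is immediate from \eqref{eq:doob}.

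(ii) For non-increasing $H$ we have $\uH_{\tau,t}=H_t$. So \eqref{eq:I} says that $\int_0^\cdot(Y-H)\,dV$ is a martingale. This process is predictable and of finite variation, so it is a martingale if and only if it vanishes.

(iii) The denominators are at least $B_n$, so $H_n$ is finite. By definition, $H_n\le c$ holds exactly when $\sum_{k<n}(Y_k-c)B_k$ coincides with its Snell envelope at time $n$. This sequence converges and is dominated by an integrable variable, so the first coincidence from $\sigma$ on is optimal; see \citet{CRS}. Now use (i).
\end{proof}

In continuous time the existence of a right-continuous index is an assumption. In our continuous time example it is verified directly.

\subsection{The multiplicative index}
For products we use a finite horizon $N$ and maximize $Ee^{-c\tau}X_\tau$ over $\tau\le N$, so that $c\in\R$ is now a discount rate. In discrete time $dt$ denotes counting measure. Let $X$ be positive, right-continuous, adapted and integrable. A real right-continuous adapted process $H$, each of whose paths is bounded from below on $[0,N]$, is a \emph{multiplicative index} of $X$ if
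\begin{equation}\label{eq:M}\tag{M}
X_s=E\Big(X_N\exp\Big(-\int_s^N\uH_{s,t}\,dt\Big)\,\Big|\,\A_s\Big)\quad\mbox{for all }s\le N .
\end{equation}
If $X_t=M_t\exp(\int_0^ty_s\,ds)$ with a martingale $M$ and a non-increasing right-continuous adapted rate $y$, then $H=y$ has this property.

In discrete time a multiplicative index always exists, by backward induction. Given $H_{n+1},\dots,H_{N-1}$, consider the right side of \eqref{eq:M} for $s=n$ as a function of the value $h$ of $H_n$. It is finite, since it equals $E(e^{-h(\rho-n)}X_\rho|\A_n)$ with $\rho=\inf\{k>n:H_k\le h\}\wedge N$. From its form in \eqref{eq:M}, it is continuous and decreases strictly from $\infty$ to $0$. So it takes the value $X_n$ exactly once.

\section{Multidimensional Problems}\label{sec:multi}
For right-continuous processes $H^1,\dots,H^m$ we write throughout
\[H_t=\sum_{i=1}^mH^i_t,\qquad F_t=\sum_{i=1}^m\uH^i_t,\qquad \tau_c=\inf\{t:H_t\le c\},\]
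and call $\tau_c$ the \emph{sum rule}. For $s\le t$ we have
\begin{equation}\label{eq:basic}
F_t\le\sum_{i=1}^m\uH^i_{s,t}\le\uH_{s,t}.
\end{equation}
We call $H^1,\dots,H^m$ \emph{synchronous} if
\begin{equation}\label{eq:S}\tag{S}
\uH_t=F_t\quad\mu\mbox{-a.e.}
\end{equation}
When the infima are finite, equality at $t$ means that all $H^i$ approach their infima over $[0,t]$ along one common sequence of times. Hence synchrony is preserved when a continuous non-decreasing function is applied to each component. If the clock is strictly increasing, then by right-continuity \eqref{eq:S} means that almost surely $\uH_t=F_t$ for all $t$.

\subsection{The sum problem}
No independence, Markov property or monotonicity is assumed here.

\begin{theorem}\label{thm:sum}
In the setting of Subsection \ref{subsec:setting}, let $X^1,\dots,X^m$ have indices $H^1,\dots,H^m$ with respect to the same clock. Consider the problem for $X=\sum_iX^i$, and put
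\[R(c)=U(c)-G(\tau_c,c),\qquad D=\mu(\uH-F)\in[0,\infty].\]
Then:
\begin{enumerate}[(i)]
\item For every $c\in\R$,
\[\mu\big((c-\uH)^+\big)\le G(\tau_c,c)\le U(c)\le\mu\big((c-F)^+\big).\]
\item The loss of the sum rule satisfies
\[\sup_cR(c)\le D\le\Big(2w\int_\R R(c)\,dc\Big)^{1/2},\]
and neither constant can be improved.
\item The sum rule is optimal for every $c\in\R$ if and only if $H^1,\dots,H^m$ are synchronous. In this case
\[\sup_\tau E(X_\tau-cV_\tau)=EX_0+\mu\big((F-c)^+\big),\]
and $\inf\{t:\sum_ia_iH^i_t\le c\}$ is optimal for $\sum_ia_iX^i$ for all $a_1,\dots,a_m\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Adding the identities \eqref{eq:I} gives
\[G(\tau,c)=E\int_\tau^\infty\Big(c-\sum_{i=1}^m\uH^i_{\tau,t}\Big)dV_t .\]
The first inequality in \eqref{eq:basic} yields the upper bound, and it also shows that \eqref{eq:F} holds. The second inequality in \eqref{eq:basic} and \eqref{eq:threshold} yield
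\[G(\tau_c,c)\ge E\int_{\tau_c}^\infty(c-\uH_t)\,dV_t=\mu\big((c-\uH)^+\big).\]

(ii) The first inequality follows from (i) and $(c-F)^+-(c-\uH)^+\le\uH-F$. The second is Proposition \ref{prop:loss} with $K=H$, since $E(X_\infty-X_0)=\mu(F)$.

For sharpness take discrete time, $B_n=\beta^n$ with $0<\beta<1$, and
\[X^1_n=\sum_{k<n}(-1)^k\beta^k,\qquad X^2=-X^1.\]
By Proposition \ref{prop:index}(iii), at each time one index equals $1$ and the other equals $-(1-\beta)/(1+\beta)$. So $H$ is the constant $\eta=2\beta/(1+\beta)$. As $X=0$, we have $D=w\eta$ and $U(c)=wc^+$. Hence $R(c)=wc$ for $0<c<\eta$, and $R(c)=0$ otherwise. Both inequalities are equalities.

(iii) By (ii), $R$ vanishes identically if and only if $D=0$, which is \eqref{eq:S}. Then (i) gives
\[U(c)-G(0,c)=\mu((c-F)^+)-\mu(c-F)=\mu((F-c)^+).\]
Finally, $a_iH^i$ is an index of $a_iX^i$, and these processes are again synchronous.
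\end{proof}

\begin{remark}
Let all drifts be non-increasing, and freeze the rewards and the clock at a horizon $N$ with $EV_N<\infty$. Then $H^i=Y^i$ by Proposition \ref{prop:index}(ii), and \eqref{eq:S} is trivial. So the truncated myopic rule is optimal for every such $N$. Letting $N\to\infty$ under the conditions (V1) and (V2) of \citet{CI20}, which allow precisely this passage to the limit, gives the optimality statements in their Propositions 3.1 and 3.2.
\end{remark}

\begin{remark}
Nothing is gained by adding other quantities than indices. Let the $X^i$ have drifts, and let $K^1,\dots,K^m$ be real right-continuous adapted processes. Suppose that $\inf\{t\ge\sigma:\sum_ia_iK^i_t\le c\}$ is optimal for $\sum_ia_iX^i$ among all $\tau\ge\sigma$, for all $a_i\ge0$, $c$ and $\sigma$. Unit vectors $a$ and Proposition \ref{prop:index}(i) show that the $K^i$ are indices, so they are synchronous.

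The necessity in Theorem \ref{thm:sum} concerns the family of all cost rates. For a single $c$, part (i) shows that it suffices to have $\uH=F$ $\mu$-a.e.\ on $\{F<c\}$.
\end{remark}

\subsection{The sum problem for independent Markov processes}
Let $Z^1,\dots,Z^m$ be independent time-homogeneous Markov processes. Let $B_n=\beta^n$ with $0<\beta<1$, or $dV_t=e^{-rt}dt$ with $r>0$.

\begin{proposition}\label{prop:markov}
Assume that there are measurable functions $h_i$ such that $H^i=h_i(Z^i)$ is an index of $X^i$ for all initial states. The sum rule is optimal for all $c$ and all initial states $(z_1,\dots,z_m)$ if and only if one of the following statements holds almost surely for all initial states:
\begin{enumerate}[(a)]
\item all $H^i$ are non-increasing;
\item all $H^i$ are non-decreasing;
\item all $H^i$ except one fixed component are constant in time.
\end{enumerate}
\end{proposition}
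\begin{proof}
Each of (a)--(c) implies \eqref{eq:S}. Suppose that none of them holds. Then there are $i\ne j$ such that, for suitable initial states and with positive probability, $H^i$ is not non-increasing and $H^j$ is not non-decreasing.

Take $\delta=1$ in discrete time and $\delta=1/n$ in continuous time. Let $m^l_k$ be the infimum of $H^l$ over the cell $[k\delta,(k+1)\delta)$. Suppose that $H^i_a<H^i_b$ for some $a<b$. The cell containing $a$ has infimum at most $H^i_a$. By right-continuity, for all large $n$ the first cell beginning at or after $b$ has infimum greater than $H^i_a$. So $m^i_k<m^i_{k+1}$ for some $k$. Similarly, if $H^j_a>H^j_b$ for some $a<b$, compare the first cell beginning at or after $a$ with the cell containing $b$. For all large $n$ this gives $m^j_k>m^j_{k+1}$ for some $k$.

We may thus fix one $\delta$ for which both events have positive probability. By the Markov property at the times $k\delta$, there are initial states with $P(m^i_0<m^i_1)>0$ and $P(m^j_0>m^j_1)>0$. By independence, both inequalities hold together with positive probability. On this event $H^j$ is bounded away from its infimum over $[0,2\delta)$ on the first cell, and $H^i$ is bounded away from its infimum over $[0,2\delta)$ on the second. Hence
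\[\inf_{t<2\delta}H_t>\sum_{l=1}^m\inf_{t<2\delta}H^l_t .\]
So \eqref{eq:S} fails, and Theorem \ref{thm:sum}(iii) completes the proof.
\end{proof}

For rewards with drifts, (a) is the hypothesis of \citet{CI20}, by Proposition \ref{prop:index}(ii). In case (b) one stops at once or never, and (c) is a problem for one component. Under dependence there are further synchronous problems; see Subsection \ref{subsec:pile}.

\subsection{The product problem}
Let $(\A^1_t),\dots,(\A^m_t)$ be independent filtrations with trivial initial $\sigma$-fields, and let $(\A_t)$ be the filtration generated by them. In this subsection \eqref{eq:S} refers to the measure $P\otimes dt$ on $\Omega\times[0,N)$.

\begin{theorem}\label{thm:prod}
For each $i$, let the positive process $X^i$ have a multiplicative index $H^i$ with respect to $(\A^i_t)$ and the finite horizon $N$. Let $X=\prod_iX^i$ and $\rho_c=\tau_c\wedge N$. Then:
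\begin{enumerate}[(i)]
\item For every $c\in\R$,
\[E\big(X_Ne^{-\int_0^Nc\wedge\uH_t\,dt}\big)\le Ee^{-c\rho_c}X_{\rho_c}\le\sup_{\tau\le N}Ee^{-c\tau}X_\tau\le E\big(X_Ne^{-\int_0^Nc\wedge F_t\,dt}\big).\]
\item The rule $\rho_c$ is optimal for every $c\in\R$ if and only if $H^1,\dots,H^m$ are synchronous.
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[\Xi_s=X_N\exp\Big(-\int_s^N\sum_{i=1}^m\uH^i_{s,t}\,dt\Big).\]
By independence, the product of the identities \eqref{eq:M} is $X_s=E(\Xi_s|\A^1_s\vee\dots\vee\A^m_s)$. The process $\Xi$ is right-continuous, $H_0$ is constant, and \eqref{eq:basic} gives
\begin{equation}\label{eq:dom}
\Xi_s\le\Xi_0e^{\int_0^sF_t\,dt}\le\Xi_0e^{\int_0^s\uH_t\,dt}\le\Xi_0e^{NH_0^+}.
\end{equation}
Since $E\Xi_0=X_0<\infty$, approximation of stopping times from the right yields
\begin{equation}\label{eq:Xi}
X_\tau=E(\Xi_\tau|\A_\tau)\quad\mbox{for all }\tau\le N .
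\end{equation}
In particular, all values are finite.

(i) By \eqref{eq:Xi},
\[Ee^{-c\tau}X_\tau=E\Big(X_N\exp\Big(-c\tau-\int_\tau^N\sum_{i=1}^m\uH^i_{\tau,t}\,dt\Big)\Big).\]
By \eqref{eq:basic}, the exponent is at most $-\int_0^Nc\wedge F_t\,dt$. For $\tau=\rho_c$ it is at least $-\int_0^Nc\wedge\uH_t\,dt$, by \eqref{eq:basic} and \eqref{eq:threshold}.

(ii) Sufficiency follows from (i). For necessity fix $\varepsilon>0$, and put $c_k=H_0-k\varepsilon$ and $\sigma_k=\rho_{c_k}$. Then $0=\sigma_0\le\sigma_1\le\dots$, and almost surely $\sigma_k=N$ for large $k$. At rate $c_{k+1}$, the time $\sigma_{k+1}$ cannot be improved by stopping at $\sigma_k$ on an event in $\A_{\sigma_k}$. Therefore
\[X_{\sigma_k}\le E\big(e^{-c_{k+1}(\sigma_{k+1}-\sigma_k)}X_{\sigma_{k+1}}\,\big|\,\A_{\sigma_k}\big).\]
On $[\sigma_k,\sigma_{k+1})$ we have $c_{k+1}\ge\uH_t-\varepsilon$. With $\Lambda_s=X_s\exp(-\int_0^s\uH_t\,dt)$, iteration gives
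\[X_0\le e^{\varepsilon N}E\Lambda_{\sigma_k}\quad\mbox{for all }k .\]
By \eqref{eq:dom} and \eqref{eq:Xi}, $0\le\Lambda_{\sigma_k}\le E(\Xi_0|\A_{\sigma_k})$, so these variables are uniformly integrable. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain
\[X_0\le E\big(X_Ne^{-\int_0^N\uH_t\,dt}\big)\le E\big(X_Ne^{-\int_0^NF_t\,dt}\big)=X_0 .\]
Since $X_N>0$ and $\uH\ge F$, this forces \eqref{eq:S}.
\end{proof}

Non-increasing growth rates are synchronous multiplicative indices. They give the product case of \citet{CI20}, where one stops as soon as the sum of the rates is non-positive.

\subsection{The sum problem with individual defaults}
Remark 3.3 in \citet{CI20} allows the non-increasing drifts to be multiplied by a common factor. We now give each component its own factor, a survival indicator. The sum problem is then no longer monotone in general, since the default of a component with negative drift makes continuing more attractive. The required correction can be computed in finitely many steps. Conditioning on the next jump is a standard device, see \citet{Gugerli}, and a recursion over the remaining components also appears in \citet{BF}. Here each step turns out to be a monotone case problem, so no optimization remains.

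Time is discrete. Let $W_{n+1}=\varphi(W_n,Z_{n+1})$ in $\R^d$, with constant $W_0$ and i.i.d.\ $Z_n$. Assume that $\varphi$ is measurable, that $\varphi(x,z)\ge x$, and that $\varphi(x,z)$ is non-decreasing in $x$, in the componentwise order. Running maxima and random walks with non-negative steps are examples. Write $\mathsf Pu(x)=Eu(\varphi(x,Z_1))$.

Let $J_n$ be the set of active components, $J_0=\{1,\dots,m\}$. In each step an active component $i$ survives with probability $p_i<1$, independently of everything else, and otherwise drops out for good. With $q_i=1-p_i$, the transition probabilities are
\[p(A,C)=\prod_{i\in C}p_i\prod_{i\in A\setminus C}q_i,\quad C\subseteq A .\]
The filtration is generated by $(Z_n,J_n)$. For measurable non-increasing functions $f_1,\dots,f_m:\R^d\to\R$ put $g_\emptyset=u_\emptyset=0$ and, by induction on $|A|$,
\begin{equation}\label{eq:rec}
g_A=\sum_{i\in A}f_i+\sum_{C\subsetneq A}p(A,C)\,\mathsf Pu_C,\qquad u_A=\sum_{k=0}^\infty p(A,A)^k\,\mathsf P^k(g_A^+).
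\end{equation}

\begin{proposition}\label{prop:default}
Assume that $X$ is adapted, $E\sup_n|X_n|<\infty$, $X_\infty=\liminf_nX_n$, and
\[E(X_{n+1}|\A_n)-X_n=\sum_{i\in J_n}f_i(W_n).\]
Then $\tau^*=\inf\{n:g_{J_n}(W_n)\le0\}$ maximizes $EX_\tau$, and the value is $EX_0+u_{J_0}(W_0)$.
\end{proposition}
\begin{proof}
If $u\ge0$ is non-increasing, then so is $\mathsf Pu$, and $\mathsf Pu\le u$. By induction, $g_A$ and $u_A$ are finite and non-increasing, and for $A\ne\emptyset$
\begin{equation}\label{eq:ubound}
0\le u_A\le\frac{g_A^+}{1-p(A,A)},\qquad u_A=g_A^++p(A,A)\mathsf Pu_A .
\end{equation}
Let $S_n=X_n+u_{J_n}(W_n)$. The second term lies between $0$ and $\max_Au_A(W_0)$. On $\{J_n=A\}$,
\[E(S_{n+1}|\A_n)-S_n=\big(g_A+p(A,A)\mathsf Pu_A-u_A\big)(W_n)=(g_A-g_A^+)(W_n).\]
So $S$ is a supermartingale above $X$, and Fatou's lemma gives $EX_\tau\le ES_0$ for all $\tau$. Moreover, $S$ is a martingale up to $\tau^*$. This time is finite because $J_n$ is eventually empty, and $S_{\tau^*}=X_{\tau^*}$ by \eqref{eq:ubound}. Dominated convergence gives $EX_{\tau^*}=ES_0$.
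\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A closing-down problem with expansion and contraction}\label{subsec:pile}
A firm has $m$ product lines whose levels form a vector $W_n\in\R^m$. Its history is an infinite pile of expansion stages. In each period, with probability $p\in(0,1)$ a new stage $Z\in[0,\infty)^m$ is put on top and added to $W$. With probability $q=1-p$ the top stage is removed and subtracted from $W$. The moves are independent. All stages, including those of the initial pile, are i.i.d.\ with an arbitrary law on $[0,\infty)^m$ and independent of the moves. We observe the moves and the process $W$, with $W_0$ constant.

The firm pays a fixed cost $c$ per period and chooses when to close down. So we take $B_k=\beta^k$ with $0<\beta<1$, and
\[X^i_n=\sum_{k<n}\beta^kf_i(W^i_k)\]
with non-decreasing $f_i:\R\to[0,\infty)$. Let $\theta$ be the root in $(0,1)$ of $\theta=\beta(p+q\theta^2)$. Put
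\[h_i(x)=Ef_i(x+Z^i_1+\dots+Z^i_\Gamma),\]
where $Z_1,Z_2,\dots$ are independent stages and $\Gamma$ is independent of them with $P(\Gamma\ge j)=\theta^j$, $j\ge0$.

\begin{proposition}
If all $h_i$ are finite, then for every $c$ the first entrance time of $W$ into
\[\Big\{(x_1,\dots,x_m):\sum_{i=1}^mh_i(x_i)\le c\Big\}\]
is optimal for the sum problem.
\end{proposition}
\begin{proof}
During any time interval, the pile at its lowest height is contained in all the other piles. At that time all $W^i$, and hence all $H^i=h_i(W^i)$, attain their minima over the interval. So \eqref{eq:S} holds, and it remains to show that $H^i$ is an index.

Fix $n$. Let $\xi_k$ be the change in height from time $n$ to $n+k$, and let $T$ be independent with $P(T\ge k)=\beta^k$. By the Wiener--Hopf factorization for random walks, see \citet{GP}, $\xi_T-\min_{k\le T}\xi_k$ is independent of $\min_{k\le T}\xi_k$ and has the law of $\max_{k\le T}\xi_k$. This is the law of $\Gamma$, because $\theta$ is the generating function at $\beta$ of the passage time of $\xi$ to $1$.

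Condition on $\A_n$ and on the whole pile at time $n$. The lowest pile during $[n,n+T]$ is then determined by $\min_{k\le T}\xi_k$. The pile at time $n+T$ has $\xi_T-\min_{k\le T}\xi_k$ further stages. These were added after time $n$, so they are i.i.d.\ given the moves and $T$. It follows that
\[E\big(f_i(W^i_{n+T})\,\big|\,\A_n\big)=E\big(\uH^i_{n,n+T}\,\big|\,\A_n\big).\]
Multiply by $\beta^n(1-\beta)^{-1}1_{\{\tau=n\}}$, take expectations and sum over $n$. This gives
\[E\sum_{k\ge\tau}\beta^kf_i(W^i_k)=E\sum_{k\ge\tau}\beta^k\uH^i_{\tau,k}.\]
As $0\le\uH^i\le h_i(W^i_0)$, the case $\tau=0$ shows that $X^i_\infty$ is integrable. So \eqref{eq:I} holds, and Theorem \ref{thm:sum} applies.
\end{proof}

For $f_i(x)=e^x$ and $1<Ee^{Z^i}<1/\theta$, the stopping set is
\[\Big\{x:\sum_{i=1}^m\frac{1-\theta}{1-\theta Ee^{Z^i}}\,e^{x_i}\le c\Big\}.\]
For $c>0$ it is strictly smaller than the myopic set $\{x:\sum_ie^{x_i}\le c\}$. From a point in the difference of the two sets, the myopic rule earns $0$, whereas the value is at least $H_0-c>0$ by Theorem \ref{thm:sum}(iii). So this problem lies outside the monotone case.

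\subsection{The multidimensional burglar's problem}
Burglar $i$ has i.i.d.\ gains $Z^i_n\ge0$ with finite mean $a_i$. In each period he escapes with probability $p_i\in(0,1)$, independently of the gains and of the other burglars. If he is caught, he drops out and loses his accumulated gain $W^i_n=Z^i_1+\dots+Z^i_n$. The gang retires together and receives
\[X_n=\sum_{i\in J_n}W^i_n .\]
\citet[Subsection 4.2.1]{CI20} show that this problem is not monotone in general. However, its drift is $\sum_{i\in J_n}f_i(W_n)$ with
\[f_i(x)=q_i(s_i-x_i),\qquad s_i=\frac{p_ia_i}{q_i}.\]
Also $\sup_nX_n$ is bounded by the sum of the gains up to the capture times, which is integrable. So Proposition \ref{prop:default} solves the problem for every $m$ and all such gain distributions.

We carry out \eqref{eq:rec} for two burglars with exponential gains. A single burglar stops when his gain reaches $s_i$. From $x_i<s_i$ this takes $1+\nu$ steps, where $\nu$ is Poisson with mean $(s_i-x_i)/a_i$, and the overshoot is independent with mean $a_i$. Since $p_i(s_i+a_i)=s_i$, we get
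\[x_i+u_{\{i\}}(x)=s_ie^{-q_i(s_i-x_i)/a_i}\quad\mbox{for }x_i<s_i .\]
With $\psi(z)=e^{-z}-1+z$, it follows from \eqref{eq:ubound} that
\[p_i\mathsf Pu_{\{i\}}(x)=u_{\{i\}}(x)-f_i(x)^+=s_i\,\psi\big(q_i(s_i-x_i)^+/a_i\big).\]
Thus, while both burglars are free, they should retire as soon as $(W^1,W^2)$ enters
\[\Big\{(x_1,x_2):\sum_{i=1}^2\Big[q_i(s_i-x_i)+q_{3-i}\,s_i\,\psi\Big(\frac{q_i(s_i-x_i)^+}{a_i}\Big)\Big]\le0\Big\}.\]
After a capture, the remaining burglar $i$ uses the threshold $s_i$. The terms containing $\psi$ are those which the myopic rule omits.

\subsection{The optimal investment problem for L\'evy processes}
Let $L=(L^1,\dots,L^m)$ be any L\'evy process in $\R^m$, and let $r>0$. For $y\in(0,\infty)^m$ consider
\[v(y)=\sup_\tau E\Big(e^{-r\tau}\Big(1-\sum_{i=1}^my_ie^{L^i_\tau}\Big)1_{\{\tau<\infty\}}\Big).\]
Let $T$ be an independent exponential time of rate $r$, and put
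\[I^i=\inf_{t\le T}L^i_t,\qquad b_i=Ee^{I^i}\in(0,1].\]
The number $b_i$ is the optimal threshold in dimension one; see \citet{Mordecki}. We take
\[dV_t=re^{-rt}dt,\qquad X^i_t=-e^{-rt}y_ie^{L^i_t},\qquad X^i_\infty=0,\qquad H^i_t=y_ie^{L^i_t}/b_i .\]
By the strong Markov property, on $\{\tau<\infty\}$,
\[E\Big(\int_\tau^\infty\uH^i_{\tau,t}\,dV_t\,\Big|\,\A_\tau\Big)=e^{-r\tau}b_iH^i_\tau=-X^i_\tau .\]
So $H^i$ is an index, as observed in \citet{BaFo}. For the sum problem,
\[G(\tau,c)=E\Big(e^{-r\tau}\Big(c-\sum_{i=1}^my_ie^{L^i_\tau}\Big)1_{\{\tau<\infty\}}\Big),\]
and Theorem \ref{thm:sum}(i) gives, for every L\'evy process,
\begin{equation}\label{eq:put}
E\Big(1-\inf_{t\le T}\sum_{i=1}^m\frac{y_i}{b_i}e^{L^i_t}\Big)^+\le v(y)\le E\Big(1-\sum_{i=1}^m\frac{y_i}{b_i}e^{I^i}\Big)^+ .
\end{equation}

\begin{theorem}\label{thm:invest}
The following statements are equivalent.
\begin{enumerate}[(i)]
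\item There is a closed half-space $S\subseteq\R^m$ such that, for every $y\in(0,\infty)^m$, the first entrance time of $(y_1e^{L^1},\dots,y_me^{L^m})$ into $S$ is optimal.
\item The processes $L^1,\dots,L^m$ are synchronous.
\item All $L^i$ are non-increasing, or all $L^i$ are non-decreasing, or $L_t=u\,\xi_t$ for a vector $u\in[0,\infty)^m$ and a real L\'evy process $\xi$.
\end{enumerate}
In this case $S=\{x:\sum_ix_i/b_i\le1\}$, and equality holds throughout \eqref{eq:put}.
\end{theorem}
\begin{proof}
The $L^i$ are synchronous if and only if the $H^i$ are. So (iii) implies (ii), and by Theorem \ref{thm:sum} statement (ii) implies (i) and equality in \eqref{eq:put}.

\emph{(i) implies (ii).} Since $v\ge0$, the set $S\cap(0,\infty)^m$ is contained in $\{x:\sum_ix_i\le1\}$. Since $v(y)>0$ for small $y$, it is not empty. Hence $S=\{x:\sum_i\alpha_ix_i\le1\}$ with all $\alpha_i>0$.

Fix $y$ and put $K_t=\sum_i\alpha_iy_ie^{L^i_t}$. For $c>0$, statement (i) for the starting point $y/c$ shows that $\inf\{t:K_t\le c\}$ maximizes $G(\cdot,c)$. For $c\le0$ this time is infinite, which is again optimal. Proposition \ref{prop:loss} with $R=0$ therefore gives
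\[E\inf_{t\le T}\sum_{i=1}^m\alpha_iy_ie^{L^i_t}=\sum_{i=1}^my_i\quad\mbox{for all }y\in(0,\infty)^m .\]
Let $y$ tend to the $i$th unit vector. Dominated convergence yields $\alpha_ib_i=1$. This identifies $S$ and shows that $K=H$. So the sum rule is optimal for all $c$, and Theorem \ref{thm:sum}(iii) gives (ii).

\emph{(ii) implies (iii).} Let $Q=[0,\infty)^m$. We first show that
\begin{equation}\label{eq:orthant}
P\big(L_s\in Q\cup(-Q)\big)=1\quad\mbox{for all }s>0 .
\end{equation}
We use the formula of \citet{Kac}, see also \citet{Spitzer}: a random walk with $S_0=0$ and integrable steps satisfies $E\min_{0\le k\le n}S_k=-\sum_{k=1}^nE(S_k^-)/k$. For a real L\'evy process $\xi$ with bounded jumps, apply it to $S_k=\xi_{kt/n}$ and let $n\to\infty$. The variable $\sup_{s\le t}|\xi_s|$ is integrable, and $s\mapsto E(\xi_s^-)$ is continuous and $O(\sqrt s)$ at $0$. Therefore
\[E\inf_{s\le t}\xi_s=-\int_0^tE(\xi_s^-)\,\frac{ds}s .\]
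If $L$ has bounded jumps, use this for each $L^i$ and for $\sum_iL^i$. Synchrony gives
\[\int_0^tE\Big(\sum_{i=1}^m(L^i_s)^--\Big(\sum_{i=1}^mL^i_s\Big)^-\Big)\frac{ds}s=0\quad\mbox{for all }t .\]
The random variable inside equals $\frac12(\sum_i|L^i_s|-|\sum_iL^i_s|)\ge0$, and its mean is continuous in $s$. So it vanishes almost surely for every $s$, which is \eqref{eq:orthant}.

In general, let $L^{(n)}$ arise from $L$ by removing the jumps of norm greater than $n$. The event that there is no such jump in $[0,t]$ has positive probability and is independent of $L^{(n)}$. On this event the two processes agree on $[0,t]$. Hence $L^{(n)}$ is also synchronous and satisfies \eqref{eq:orthant}. As $P(L^{(n)}_s\ne L_s)\to0$, so does $L$.

Let $\Sigma$ be the union of the supports of the $L_s$, $s>0$. It is closed under addition, and $\Sigma\subseteq Q\cup(-Q)$ by \eqref{eq:orthant}. If $\Sigma\subseteq-Q$ or $\Sigma\subseteq Q$, we are in one of the first two cases of (iii). Otherwise, take any non-zero $u\in\Sigma\cap Q$ and $u'\in\Sigma\cap(-Q)$. All points $ju+ku'$ with integers $j,k\ge1$ lie in the closed cone $Q\cup(-Q)$. By scaling and closure, so does the segment from $u$ to $u'$. Somewhere on this segment the coordinates add up to zero, and the only such point of $Q\cup(-Q)$ is the origin. So $u'$ is a negative multiple of $u$. As $u$ and $u'$ were arbitrary, $\Sigma\subseteq\R u$, which is the third case.
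\end{proof}

In the second case of (iii) one invests at once or never, and in the third the cost factors move along a curve. Apart from these two degenerate cases, the negative subordinators of \citet{CI20} are thus the only L\'evy processes for which a half-space rule as in \citet{HO} solves the problem.

\begin{thebibliography}{99}
\bibitem[Bank and El Karoui(2004)]{BEK} P.~Bank and N.~El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32, 1030--1067, 2004.
\bibitem[Bank and F\"ollmer(2003)]{BaFo} P.~Bank and H.~F\"ollmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. In \emph{Paris-Princeton Lectures on Mathematical Finance 2002}. Springer, 2003.
\bibitem[Bruss and Ferguson(1997)]{BF} F.~T. Bruss and T.~S. Ferguson. Multiple buying or selling with vector offers. \emph{J. Appl. Probab.} 34, 959--973, 1997.
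\bibitem[Chow et~al.(1971)]{CRS} Y.~S. Chow, H.~Robbins and D.~Siegmund. \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem[Christensen and Irle(2011)]{CI11} S.~Christensen and A.~Irle. A harmonic function technique for the optimal stopping of diffusions. \emph{Stochastics} 83, 347--363, 2011.
\bibitem[Christensen and Irle(2019)]{CI19} S.~Christensen and A.~Irle. A general method for finding the optimal threshold in discrete time. \emph{Stochastics} 91, 2019. arXiv:1710.08250.
\bibitem[Christensen and Irle(2020)]{CI20} S.~Christensen and A.~Irle. The monotone case approach for the solution of certain multidimensional optimal stopping problems. \emph{Stochastic Process. Appl.} 130, 2020. arXiv:1705.01763.
\bibitem[Christensen et~al.(2013)]{CST} S.~Christensen, P.~Salminen and B.~Q. Ta. Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123, 1138--1159, 2013.
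\bibitem[El Karoui and Meziou(2008)]{EKM} N.~El Karoui and A.~Meziou. Max-Plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. \emph{Ann. Probab.} 36, 647--697, 2008.
\bibitem[Gittins(1979)]{Gittins} J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. Ser. B} 41, 148--177, 1979.
\bibitem[Greenwood and Pitman(1980)]{GP} P.~Greenwood and J.~Pitman. Fluctuation identities for random walk by path decomposition at the maximum. \emph{Adv. Appl. Probab.} 12, 291--293, 1980.
\bibitem[Gugerli(1986)]{Gugerli} U.~S. Gugerli. Optimal stopping of a piecewise-deterministic Markov process. \emph{Stochastics} 19, 221--236, 1986.
\bibitem[Hu and {\O}ksendal(1998)]{HO} Y.~Hu and B.~{\O}ksendal. Optimal time to invest when the price processes are geometric Brownian motions. \emph{Finance Stoch.} 2, 295--310, 1998.
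\bibitem[Kac(1954)]{Kac} M.~Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.} 21, 501--509, 1954.
\bibitem[Mordecki(2002)]{Mordecki} E.~Mordecki. Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.} 6, 473--493, 2002.
\bibitem[Nishide and Rogers(2011)]{NR} K.~Nishide and L.~C.~G. Rogers. Optimal time to exchange two baskets. \emph{J. Appl. Probab.} 48, 21--30, 2011.
\bibitem[Olsen and Stensland(1992)]{OS} T.~E. Olsen and G.~Stensland. On optimal timing of investment when cost components are additive and follow geometric diffusions. \emph{J. Econom. Dynam. Control} 16, 39--51, 1992.
\bibitem[Quah and Strulovici(2012)]{QS} J.~K.-H. Quah and B.~Strulovici. Aggregating the single crossing property. \emph{Econometrica} 80, 2333--2348, 2012.
\bibitem[Spitzer(1956)]{Spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339, 1956.
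\bibitem[Weber(1992)]{Weber} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} 2, 1024--1033, 1992.
\bibitem[Whittle(1980)]{Whittle} P.~Whittle. Multi-armed bandits and the Gittins index. \emph{J. Roy. Statist. Soc. Ser. B} 42, 143--149, 1980.
\end{thebibliography}

\end{document}
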